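# Marginal Reputation with Leaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient player privately observes i.i.d. states and acts in public. She may be committed to a single confound-defeating strategy whose commitment payoff exceeds her minmax payoff. She is known to secure that commitment payoff if past states are never disclosed, and also if they are always disclosed. We ask what she secures under the worst history-dependent policy for leaking her private information, which includes a payoff-irrelevant random signal. For generic short-run payoffs we find the exact answer at every prior. The commitment payoff survives every policy if and only if it equals the upper Stackelberg payoff or the Fudenberg–Levine bound. Otherwise the guarantee is strictly lower at every prior, and as the prior vanishes it falls to the larger of the Fudenberg–Levine bound and the minmax payoff. At small priors, independent random audits produce this collapse when their frequency is a large multiple of the discount rate. They are harmless when it is of smaller or larger order.

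**Keywords.** Reputation, confound-defeating, leaks, audits, informational robustness.

**JEL Codes.** C73, D82, D83

## 1 Introduction

This paper asks whether a reputation for conditional behavior survives partial transparency. Consider a seller who wants to be known for exerting effort exactly when her inputs are good. If customers see past effort and past inputs, a patient seller secures the payoff from committing to this strategy (Fudenberg and Levine, 1992). If they see only past effort, they cannot distinguish her strategy from others with the same frequency of effort. Luo and Wolitzky (2025) show that she still secures the commitment payoff if the strategy is *confound-defeating*, that is, strictly better for her than those alternatives.

One might expect every intermediate degree of transparency to work as well. But the two results hold for different reasons. When inputs are hidden, nobody can reward the seller for mistiming her effort. When inputs are public, customers learn quickly. A leak can be strong enough to finance mistimed effort and yet too weak to teach customers much.

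We therefore study the lowest equilibrium payoff over all *leak policies*. At each history, a policy determines what becomes public about the current state and about a payoff-irrelevant private signal, which we call a coin. States are exogenous and i.i.d., and actions are perfectly observed. There is one commitment type, which is confound-defeating and has a commitment payoff above the minmax payoff. Our equilibrium constructions also use a genericity condition on short-run payoffs.

Theorem 1 gives an explicit lower bound that holds uniformly over leak policies. It implies that a commitment worth the upper Stackelberg payoff is immune to leaks.

Theorem 2, our main result, covers the other commitments and determines a patient player's guarantee at every prior. Whenever the Luo–Wolitzky bound improves on the Fudenberg–Levine bound, leaks destroy part of the improvement. As the prior vanishes, they destroy all of it, apart from what the minmax payoff protects. The loss can also be large at large priors. In an instance of Luo and Wolitzky's trust game, the guarantee is the minmax payoff even if the seller is committed with probability 0.57.

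Theorem 3 shows that the collapse at small priors needs no elaborate policy. Independent audits of the state and coin suffice if their probability is a large multiple of $1-\delta$, where $\delta$ is the discount factor. Audits of smaller or larger order are harmless. Finally, we show that in the trust game the collapse at small priors also occurs when coins never leak.

**Related Literature.** The closest paper is Luo and Wolitzky (2025), from which we take the framework, the confound-defeating property and the example. Their monitoring structure is fixed as $\delta\to1$. The bounds of Fudenberg and Levine (1992) and Gossner (2011) do hold uniformly over leaks, and we identify when nothing more holds at small priors. Taking the worst case over information structures follows Bergemann and Morris (2016).

Better monitoring enlarges equilibrium payoff sets under complete information (Kandori, 1992), and Pei (2024) notes that longer memories can lower the worst reputational payoff. Pei (2020) and Deb and Ishii (2025) obtain reputation failures from persistent uncertainty about payoffs or monitoring, which is absent here. Faingold (2020) and Sugaya and Wolitzky (2023) vary information and patience together, for reputation bounds and for incentives respectively.

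Our constructions use several known ideas. Rewarding the rational type for revealing herself, while an unrevealed player gains reputation slowly, appears in Cripps and Thomas (1997) with two patient players. Using small belief movements as transfers is familiar from Faingold and Sannikov (2011). We also rely on self-generation (Abreu, Pearce and Stacchetti, 1990), on the constructions of Fudenberg, Kreps and Maskin (1990), and on supporting-line arguments like those of Fudenberg and Levine (1994). The first step in the proof of Proposition 3 adapts Pei (2021).

**Organization.** Section 2 presents an example and Section 3 the model. Section 4 proves the uniform lower bound, and Section 5 finds the exact guarantee. Section 6 considers restricted leaks. Section 7 discusses limitations.

## 2 Motivating Example

We use Luo and Wolitzky's trust game with both of its cost parameters equal to 1. The state is good or bad with equal probability. The seller sees it and chooses high or low effort, $H$ or $L$. At the same time, a customer chooses whether to trust her, $T$ or $N$.

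The seller earns 2 from being trusted. High effort costs her 1 in the good state and 2 in the bad state. The customer earns 0 from $N$. From $T$ he earns 2 if the state is good and effort is high, and $-1$ otherwise. So $T$ is optimal if and only if $H$ has probability at least $2/3$ in the good state.

With probability $\mu_0$ the seller is committed to $H$ in the good state and $L$ in the bad state. Her commitment payoff is $3/2$ and her minmax payoff is 0. A patient seller secures $3/2$ at every prior, whether past states are hidden or public.

**Proposition 1.** *As $\delta\to1$, the seller's lowest equilibrium payoff over all leak policies converges to*

$$
\begin{cases}
\dfrac53-\dfrac{\mu_0}{15\mu_0-9}&\text{if }\mu_0\ge 2/3,\\[3mm]
\max\left\{0,\ \dfrac53-\dfrac{26}{12+27(3\mu_0/2)^{13}}\right\}&\text{if }\mu_0\le 2/3.
\end{cases}
$$

*This limit is zero if and only if $\mu_0\le\frac23(2/15)^{1/13}\approx0.571$.*

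To see how leaks hurt, suppose customers play $N$ and expect $H$ with probability $2/3$ in the good state and $1/3$ in the bad state. Effort then has the same frequency as under commitment, so it reveals nothing. Without leaks, the rational seller would shift her effort to good states.

Now let the state be audited with probability of order $1-\delta$. An audit that finds effort in the bad state proves that the seller is rational. Play can then move to an equilibrium that pays her more than a clean audit would. A reward of order one, received with probability of order $1-\delta$, covers one period's cost. Meanwhile, a seller who imitates the commitment type gains reputation only as fast as audits arrive, and this delay matters however patient she is.

## 3 Model

### 3.1 The Stage Game

A state $\theta\in\Theta$ is drawn from a full-support distribution $\rho$. The long-run player privately observes $\theta$ and an independent coin $\xi$, uniform on $[0,1]$. She chooses $a\in A$ while a short-run player chooses $b\in B$. The sets $\Theta,A,B$ are finite. Payoffs are $u(\theta,a,b)$ for her and $u_2(\theta,a,b)$ for him. Let $R=\max u-\min u$.

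A stage strategy $s:\Theta\to\Delta(A)$ has an action marginal $\phi(s)$ and a set of short-run best responses $BR(s)\subset\Delta(B)$. We write $b$ for pure responses and $\beta$ for mixed ones. Fix a strategy $s^*$, and let $\phi^*=\phi(s^*)$ and $A^*=\operatorname{supp}\phi^*$. The commitment, upper Stackelberg and minmax payoffs are

$$
V=\min_{b\in BR(s^*)}u(s^*,b),\qquad
\bar v=\max_{s,\ b\in BR(s)}u(s,b),\qquad
\underline v=\min_{\beta\in\bigcup_{s'}BR(s')}\ \max_s u(s,\beta).
$$

For any $s$ and $\beta$, let

$$
G(s,\beta)=u(s^*,\beta)-u(s,\beta),\qquad q(s)=\max\{q\in[0,1]:s\ge qs^*\}.
$$

Thus $G$ is the cost of playing $s$ in place of $s^*$. The number $q(s)$ is the highest belief in the commitment type at which a short-run player can expect $s$.

**Definition 1.** A *confound* is a pair $(s,b)$ with $\phi(s)=\phi^*$ and $b\in BR(s)$. It is *harmful* if $u(s^*,b)<V$.

Let $V_0$ be the minimum of $u(s^*,b)$ over confounds. This is the Fudenberg–Levine bound. We maintain the following assumption.

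**Assumption 1.** $V>\underline v$, and $s^*$ is confound-defeating: if $b$ appears in some confound, then $G(s,b)>0$ for every $s\ne s^*$ with $\phi(s)=\phi^*$.

Harmful confounds form a compact set on which $s\neq s^*$. So, if there are any, their cost has a minimum $G_0>0$. We invoke the next assumption only when constructing low-payoff equilibria.

**Assumption 2.** Each $b$ that appears in a confound is the unique best response to some $s$ with $\phi(s)=\phi^*$.

Given $\rho$ and $s^*$, this holds for almost every $u_2$. It fails for $b$ only if $\max_{s:\phi(s)=\phi^*}\min_{b'\ne b}[u_2(s,b)-u_2(s,b')]=0$, and adding a constant to the payoff from $b$ shifts this number.

### 3.2 The Repeated Game

States and coins are independent across periods. The long-run player has discount factor $\delta$, and we write $\tau=(1-\delta)/\delta$. With probability $1-\mu_0$ she is rational. With probability $\mu_0\in(0,1)$ she always follows a rule $a^*(\theta,\xi)$, a step function of $\xi$ that induces $s^*$. An action other than $a^*(\theta,\xi)$ is a *violation*.

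**Definition 2.** A *leak policy* assigns to each public history a distribution over a finite set of messages $z$, as a function of the current $(\theta,\xi,a)$.

The policy is commonly known. At the end of each period the *outcome* $y=(a,z)$ becomes public. Messages can include public lotteries. An outcome *exposes* the long-run player if it has probability zero under the commitment type.

The rational type's mixed action depends on the public history and the current $(\theta,\xi)$. An *equilibrium* is a Nash equilibrium in which short-run players, even off path, choose responses in $\bigcup_sBR(s)$. Equilibrium payoffs are therefore at least $\underline v$. Let $\underline U(\delta,\mu_0)$ be the infimum of the rational type's average discounted payoff over all leak policies and equilibria.

**Theorem 0** (Luo and Wolitzky, 2025; Fudenberg and Levine, 1992). *If nothing ever leaks, or if the state always leaks, the lowest equilibrium payoff has limit inferior at least $V$ as $\delta\to1$.*

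Fix an equilibrium and a history, and use the following notation.

- $\mu$ is the belief in the commitment type, $\sigma$ is the rational type's stage strategy, and $\bar\sigma=\mu s^*+(1-\mu)\sigma$.
- $\beta\in BR(\bar\sigma)$ is the short-run response.
- $Q$ and $P$ are the outcome distributions under the commitment and rational types, and $\bar P=\mu Q+(1-\mu)P$. The posterior is $\mu_y=\mu Q(y)/\bar P(y)$.
- $\mathbb Q$ and $\mathbb P$ are the corresponding measures on histories.

We use two standard tools. First, the chain rule for relative entropy gives (Gossner, 2011)

$$
\sum_t\mathbb E^{\mathbb Q}\,\mathrm{KL}(Q_t\|\bar P_t)\le-\log\mu_0,\qquad
\sum_t\mathbb E^{\mathbb P}\,\mathrm{KL}(P_t\|\bar P_t)\le-\log(1-\mu_0).\tag{1}
$$

Actions are observed, so Pinsker's inequality yields, in the $\ell^1$ norm,

$$
\sum_t\mathbb E^{\mathbb Q}\|\phi(\bar\sigma_t)-\phi^*\|^2\le-2\log\mu_0,\qquad
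\sum_t\mathbb E^{\mathbb P}\mu_t^2\|\phi(\sigma_t)-\phi^*\|^2\le-2\log(1-\mu_0).\tag{2}
$$

Second, we use the following *compactness principle*. Let $f_1$ and $f_2\ge0$ be continuous on a compact set, with $f_1\le0$ wherever $f_2=0$. Then for each $\eta>0$ there is $K$ such that $f_1\le\eta+Kf_2$. We apply this on the set of triples $(\mu,\sigma,\beta)$ with $\beta\in BR(\bar\sigma)$.

## 4 A Uniform Lower Bound

### 4.1 The Reward for Confounding

We first bound the rewards that any leak policy can offer.

**Lemma 1.** *There are numbers $U_\delta>\bar v$, converging to $\bar v$ as $\delta\to1$, such that every equilibrium payoff, under any leak policy and any prior in $[0,\delta]$, is below $U_\delta$.*

*Proof.* If $\mu=0$, then $u(\sigma,\beta)\le\bar v$. If $\phi(\sigma)=\phi^*$, Assumption 1 gives $u(\sigma,\beta)\le u(s^*,\beta)$, so $u(\sigma,\beta)\le u(\bar\sigma,\beta)\le\bar v$. By the compactness principle,

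$$
u(\sigma,\beta)\le\bar v+\eta+K\mu^2\|\phi(\sigma)-\phi^*\|^2 .
$$

By (2), payoffs at priors in $[0,\delta]$ are at most $\bar v+\eta-2K(1-\delta)\log(1-\delta)$. Let $\delta\to1$ and then $\eta\to0$. ∎

At a history, let $W$ be the rational type's optimal continuation payoff against the short-run strategies, and let $W_y$ be the same quantity after outcome $y$. Write $D=U_\delta-W$ and $D_y=U_\delta-W_y$. The next lemma extrapolates from expected play through $s^*$ and beyond it.

**Lemma 2.** *At any history with positive $\mathbb Q$-probability, and for any $k\in[0,1/\tau]$,*

$$
D\le(1-\delta)\big[U_\delta-u(s^*,\beta)-kG(\bar\sigma,\beta)\big]+\delta\sum_y\omega(y)^+D_y,
\qquad\text{where }\omega=(1+k)Q-k\bar P.
$$

*Proof.* Let

$$
W^Q=(1-\delta)u(s^*,\beta)+\delta\sum_yQ(y)W_y,\qquad
W^{\bar P}=(1-\delta)u(\bar\sigma,\beta)+\delta\sum_y\bar P(y)W_y .
$$

Imitation is feasible, so $W\ge W^Q$. If $\mu<1$, the rational type's play is optimal, so $W^{\bar P}=\mu W^Q+(1-\mu)W\ge W^Q$. If $\mu=1$, then $W^{\bar P}=W^Q$. In both cases $W\ge(1+k)W^Q-kW^{\bar P}$. Since $\sum_y\omega(y)=1$, this is the claimed inequality with $\omega$ in place of $\omega^+$.

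If $\omega(y)<0$, then $P(y)>0$ and $\mu_y\le k/(1+k)\le\delta$. Play after $y$ is then an equilibrium to which Lemma 1 applies, so $D_y>0$. Dropping these terms can only raise the right side. ∎

### 4.2 Payoff Lower Bound

**Theorem 1.** *Let $k=(V-V_0)/G_0$, with $k=0$ if no confound is harmful. Under Assumption 1,*

$$
\liminf_{\delta\to1}\underline U(\delta,\mu_0)\ge\bar v-(\bar v-V)\,\mu_0^{-k}.
$$

*In particular, $V$ is secured uniformly over leak policies if $V=\bar v$ or $V=V_0$.*

*Proof.* Every confound satisfies $u(s^*,b)+kG(s,b)\ge V$. By linearity in $\beta$ and the compactness principle,

$$
u(s^*,\beta)+kG(\bar\sigma,\beta)\ge V-\eta-K\|\phi(\bar\sigma)-\phi^*\|^2 .
$$

Since $1+k(1-x)\le x^{-k}$ for $x>0$, we have $\omega(y)^+\le Q(y)(\mu_y/\mu)^k$. For $\delta$ near 1, Lemma 2 therefore gives

$$
\mu^kD^+\le(1-\delta)\big[U_\delta-V+\eta+K\|\phi(\bar\sigma)-\phi^*\|^2\big]+\delta\sum_yQ(y)\,\mu_y^kD_y^+ .
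$$

Iterating under $\mathbb Q$ and using (2), we find that at the initial history

$$
\mu_0^k(U_\delta-W)\le U_\delta-V+\eta-2K(1-\delta)\log\mu_0 .
$$

Let $\delta\to1$ and then $\eta\to0$. ∎

The case $V=\bar v$ is special. If $s^*$ has a unique best response $b^*$, it requires $s^*$ to be myopically optimal against $b^*$. Otherwise a small change in $s^*$ would raise her payoff and leave the response unchanged.

## 5 The Exact Guarantee

Throughout this section, $V<\bar v$.

### 5.1 Ladders

The following calculation motivates the definition. Suppose the long-run player has reputation $\mu$ and continuation payoff $w$, and short-run players expect the confound $(s,b)$. Measure time in units of $1/(1-\delta)$ periods.

Exposure can raise her payoff by at most $\bar v-w$. To cover the cost of confounding, it must occur at rate $G/(\bar v-w)$. In the absence of exposure, $\log\mu$ rises at that rate. An imitator's continuation payoff can rise only at rate $w-u(s^*,b)$. The lowest equilibrium payoff should therefore satisfy

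$$
\frac{dw}{d\log\mu}\cdot\frac{G(s,b)}{\bar v-w}\le w-u(s^*,b).
$$

Leaks can also move beliefs in discrete steps, which leads to the following definition.

**Definition 3.** A *ladder* is a finite sequence $(\nu_i,w_i)_{i=0}^n$ that starts at $(1,V)$, is strictly decreasing in both coordinates, and has $\nu_n>0$ and $w_n>\underline v$. For each $i\ge1$, there must be a confound $(s,b)$ with $q(s)\ge\nu_i$ and

$$
G(s,b)\,\frac{w_{i-1}-w_i}{\bar v-w_{i-1}}<\Big(1-\frac{\nu_i}{\nu_{i-1}}\Big)\big(w_i-u(s^*,b)\big).\tag{3}
$$

It is convenient to pass to reciprocals. Put

$$
m_i=\frac1{\nu_i},\qquad F_i=\frac1{\bar v-w_i},\qquad \underline F=\frac1{\bar v-\underline v},\qquad \ell(b)=\bar v-u(s^*,b).
$$

In particular $F_0=1/(\bar v-V)$. Condition (3) is equivalent to

$$
\frac{F_{i-1}-F_i}{m_i-m_{i-1}}\;m_i\,G(s,b)<\ell(b)F_i-1.\tag{4}
$$

The *profile* of a ladder is the function $f$ that interpolates the points $(m_i,F_i)$ linearly and is constant beyond $m_n$. Define

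$$
\Gamma(\mu)=\inf_{\text{ladders}}\Big\{\bar v-\frac1{f(1/\mu)}\Big\}.
$$

This function depends only on the stage game and $s^*$.

### 5.2 The Payoff Theorem

**Theorem 2.** *Under Assumptions 1 and 2, if $V<\bar v$, then for every $\mu_0\in(0,1)$,*

$$
\lim_{\delta\to1}\underline U(\delta,\mu_0)=\Gamma(\mu_0).
$$

*Proof.* Let $\hat m=1/\mu_0$. Steps 1 and 2 extract a ladder from the worst equilibria. Steps 3 and 4 turn any ladder into an equilibrium.

*Step 1: Supporting Lines.* We examine the points at which lines of slope $-p$ support the set of equilibrium pairs $(m,F)$. The next lemma is proved in Appendix A.1.

**Lemma 3.** *Fix a sequence $\delta\to1$ and a finite set of numbers $p>0$. Along a subsequence, there are points $(m_p,F_p)\in[1,\infty)\times[\underline F,F_0]$ with the following properties.*

1. *$F_p+pm_p\le F_{p'}+pm_{p'}$ for all $p,p'$ in the set.*
2. *If equilibrium payoffs at prior $\mu_0$ converge to $W<\bar v$ along the subsequence, then $F_p+pm_p\le1/(\bar v-W)+p\hat m$.*
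3. *Either $(m_p,F_p)=(1,F_0)$, or else $m_p>1$, $F_p<F_0$, and some confound satisfies $q(s)\ge1/m_p$ and $p\,m_pG(s,b)\le\ell(b)F_p-1$.*

*Step 2: Extracting a Ladder.* Take equilibria whose payoffs converge to $W=\liminf_{\delta\to1}\underline U(\delta,\mu_0)$. We may assume $W<\bar v$.

In the second case of property 3, we have $\ell(b)F_0>1$, so the confound is harmful and $p<(\bar v-V_0)F_0/G_0$. Fix $p_0$ above this bound, or any $p_0>0$ if no confound is harmful. Take $r\in(0,1)$ and apply Lemma 3 to $p_j=r^jp_0$ for $j=0,\dots,n$. Call the resulting points $(m_j,F_j)$. The first is $(1,F_0)$. By property 1,

$$
p_j(m_j-m_{j-1})\le F_{j-1}-F_j\le p_{j-1}(m_j-m_{j-1}).
$$

So consecutive points either coincide or are joined by a decreasing segment with absolute slope in $[p_j,p_{j-1}]$. Let $f$ interpolate the points and be constant beyond the last.

Now delete repetitions and replace each $F_j$ by $rF_j+(1-r)F_0$. The segment entering point $j$ has absolute slope at most $rp_{j-1}=p_j$, and every height below $F_0$ has strictly increased. By property 3, the new points satisfy (4). They form a ladder, whose profile is at most $f+(1-r)F_0$.

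Let $j$ be the last index with $m_j\le\hat m$. If $j<n$, then $f(\hat m)\le F_j-p_{j+1}(\hat m-m_j)$. If $j=n$, then $f(\hat m)=F_n$. In either case property 2 gives

$$
f(\hat m)\le\frac1{\bar v-W}+\max\{(1-r)p_0,\ p_n\}\,\hat m .
$$

Letting $n\to\infty$ and then $r\to1$ shows that $\Gamma(\mu_0)\le W$.

*Step 3: Constructing Equilibria.* An *audit* reveals $\theta$ and the cell containing $\xi$ in a fixed finite partition of $[0,1]$. The partition is fine enough to determine both $a^*(\theta,\xi)$ and a fixed rule for a strategy that attains $\bar v$. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 4.** *Suppose each period is audited independently with probability $\kappa\tau\le1$, where $\kappa\ge R/(V-\underline v)$, and public lotteries are available. At belief 0, there are equilibria with payoffs $\underline v$ and $\bar v$. At every belief, there is a pooling equilibrium with payoff $V$.*

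**Lemma 5.** *Suppose Assumption 2 holds and $|A^*|\ge2$. Let $g:[1,\infty)\to\mathbb R$ be smooth, nonincreasing and eventually constant, with $g(1)>F_0$ and $\inf g>\underline F$. Suppose that at each $m$ with $g(m)\le F_0$, either*

*(i) $g'(m)<0$ and $g''(m)<0$; or*

*(ii) $g(m)<F_0$, and some confound satisfies $q(s)>1/m$ and $-mg'(m)G(s,b)<\ell(b)g(m)-1$.*

*Then, for all $\delta$ near 1, we have $\underline U(\delta,1/m)\le\bar v-1/g(m)$ for all $m>1$.*

*Step 4: Smoothing a Ladder.* Fix a ladder with profile $f$. If $n=0$, the pooling equilibrium attains its value. If $n\ge1$, then (3) implies that a harmful confound exists, so $|A^*|\ge2$.

Extend the first segment of $f$ linearly to the left, and shift the graph to the right by a small $\varepsilon>0$. Convolve the result with a smooth symmetric probability density of much smaller width. Call the new function $\tilde f$.

Consider the closed interval on which a convex corner is rounded; the last corner is one of these. There $|\tilde f'|$ is at most the absolute slope of the incoming segment, and $m>m_i$. So (4) implies that $\tilde f$ satisfies (ii) on this interval when $\varepsilon$ is small. It also satisfies (ii) on its constant tail. Everywhere else, $\tilde f'<0$ and $\tilde f''\le0$.

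Let $g=\tilde f-\varepsilon'\tilde f^2$. For small $\varepsilon'>0$, condition (ii) persists on those intervals and on the tail. Elsewhere $g'<0$ and

$$
g''=(1-2\varepsilon'\tilde f)\tilde f''-2\varepsilon'(\tilde f')^2<0 .
$$

Also $g(1)>F_0$ and $\inf g>\underline F$, so Lemma 5 applies. Since $g(\hat m)$ can be made arbitrarily close to $f(\hat m)$, we conclude that $\limsup_{\delta\to1}\underline U(\delta,\mu_0)\le\Gamma(\mu_0)$. ∎

### 5.3 Consequences

**Corollary 1.** *Under Assumptions 1 and 2, if $V_0<V<\bar v$, then $\Gamma(\mu)<V$ for all $\mu\in(0,1)$, and*

$$
\lim_{\mu\to0}\Gamma(\mu)=\max\{V_0,\underline v\}.
$$

*If also $V_0<\underline v$, then $\Gamma(\mu)=\underline v$ for all small $\mu$.*

*Proof.* Choose a confound with $u(s^*,b)=V_0$. By Assumption 2, we may take $b$ to be the unique best response to $s$. Mixing a little of $s^*$ into $s$, we may also take $q=q(s)\in(0,1)$. The point $(q,w_1)$ then forms a one-step ladder for $w_1$ just below $V$, which proves the first claim.

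Next fix $w\in(\max\{V_0,\underline v\},V)$. The points $\nu_i=q^i$ and $w_i=V-i(V-w)/n$ form a ladder whenever

$$
\frac{G(s,b)(V-w)}{n(\bar v-V)}<(1-q)(w-V_0).
$$

Then $\Gamma(\mu)\le w$ for $\mu\le q^n$. If $V_0<\underline v$, a single $n$ works for all such $w$. Conversely, every ladder has $w_n>\max\{V_0,\underline v\}$. ∎

Together with Theorem 1, this gives the dichotomy stated in the abstract.

The guarantee often has a closed form. Call a harmful confound *dominant* if, among harmful confounds, it simultaneously minimizes $u(s^*,b)$, minimizes $G(s,b)$ and maximizes $q(s)$.

Suppose $\Theta$, $A$ and $B$ each have two elements and $V_0<V$. Then a dominant confound exists. The strategies with marginal $\phi^*$ form a segment with endpoint $s^*$, only one response is harmful, and the nearest strategy that induces it is dominant.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $V<\bar v$, and $(s,b)$ is dominant. Write $q=q(s)$, $G=G(s,b)$ and $\ell=\bar v-V_0$, and let*

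$$
w^\circ=\max\left\{\underline v,\ \frac{GV+(1-q)(\bar v-V)V_0}{G+(1-q)(\bar v-V)}\right\},\qquad F^\circ=\frac1{\bar v-w^\circ}.
$$

*Then $\Gamma(\mu)=\bar v-1/\Phi(1/\mu)$, where $\Phi$ is linear between $(1,F_0)$ and $(1/q,F^\circ)$, and*

$$
\Phi(m)=\max\left\{\underline F,\ \frac1\ell+\Big(F^\circ-\frac1\ell\Big)(qm)^{-\ell/G}\right\}\qquad\text{for }m\ge1/q .
$$

The proof is in Appendix A.4. The trust game satisfies both assumptions, with

$$
V=\tfrac32,\quad\bar v=\tfrac53,\quad\underline v=0,\quad V_0=-\tfrac12,\quad q=\tfrac23,\quad G=\tfrac16 .
$$

Hence $w^\circ=1$ and $\ell/G=13$, which gives Proposition 1.

A nearly optimal commitment need not be nearly immune to leaks. In the trust game, let the commitment type play $H$ with probability $t>2/3$ in the good state and never in the bad state. Then $q=2/(3t)$ and $G=\bar v-V=(t-2/3)/2$. As $t\downarrow2/3$, the commitment payoff approaches $\bar v$. Yet $F^\circ\le1/G$ and $(\mu/q)^{\ell/G}/G\to0$. So at each fixed prior, the guarantee is zero for all $t$ close enough to $2/3$.

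## 6 Restricted Leaks

### 6.1 Random Audits

Suppose each period is audited independently with probability $\pi_\delta$, public lotteries are available, and nothing else leaks.

**Theorem 3.** *Suppose Assumption 1 holds.*

1. *If $\pi_\delta/(1-\delta)$ tends to $0$ or to $\infty$, then at every prior the lowest equilibrium payoff has limit inferior at least $V$.*
2. *Suppose Assumption 2 holds and $V_0<V<\bar v$. Fix $w\in(\max\{V_0,\underline v\},V)$ and $\kappa\ge R/\min\{w-\underline v,\ \bar v-V\}$. There is $\bar\mu>0$ such that, whenever $\mu_0\le\bar\mu$ and $\pi_\delta=\kappa\tau\le1$, some equilibrium has payoff at most $w$.*

Thus, under the conditions of part 2, the value of reputation is not monotone in the frequency of audits. The proof is in Appendix A.5.

### 6.2 Leaks That Ignore the Coin

Coins matter in our constructions because they make the mixed Stackelberg payoff available as a reward for exposure. In the trust game, a noisy leak of the state alone can do the same job. It never proves that the seller is rational, and so she can be rewarded with the freedom to spend her remaining reputation.

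**Proposition 3.** *In the trust game, let $n\ge1$ and $\mu_0\le(2/3)^n$. For all $\delta$ near 1, some leak policy that ignores the coin has an equilibrium with payoff $\frac32(24/25)^n$.*

The proof is in Appendix A.6.

## 7 Discussion

A confound-defeating strategy earns its reputation because departures from it are both costly and invisible. Making them occasionally visible allows the cost to be refunded. Under our assumptions, this undermines every commitment whose payoff lies strictly between the Fudenberg–Levine bound and the upper Stackelberg payoff.

We have not treated several commitment types, states influenced by short-run actions, or leaks that arrive with a delay. The exact formula also requires that coins can leak. When they cannot, our lower bounds remain valid and Proposition 3 shows that a collapse can still occur, but we have not determined the exact guarantee.

## A Appendix: Omitted Proofs

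### A.1 Proof of Lemma 3

Let $\mathcal E_\delta$ consist of two kinds of pairs $(m,W)$: those in which $m>1$ and $W$ is an equilibrium payoff at prior $1/m$ under some leak policy, and those in which $m=1$ and $W\ge V$.

At every history with positive $\mathbb Q$-probability, $(1/\mu,W)\in\mathcal E_\delta$. If $\mu<1$, continuation play is an equilibrium. If $\mu=1$, short-run players best respond to $s^*$ for as long as she imitates.

Take $\delta\ge3/4$, let $\epsilon=\sqrt{1-\delta}$, and define

$$
\Lambda_\delta(p)=\inf\left\{\frac{m^\epsilon}{U_\delta-W}+pm:\ (m,W)\in\mathcal E_\delta,\ W<U_\delta\right\}\le F_0+p .
$$

Choose $(m,W)$ within $(1-\delta)^2$ of the infimum. Put $D=U_\delta-W$ and $F=\Lambda_\delta(p)-pm$, so that

$$
m^\epsilon/D-(1-\delta)^2\le F\le m^\epsilon/D .
$$

As $\delta\to1$, both $m$ and $F$ stay bounded. Since $W\ge\underline v$, the number $F$ also stays away from zero. Along a subsequence, $(m,F)\to(m_p,F_p)$ for every $p$ in the set. Here $F_p=\lim1/D\ge\underline F$, and

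$$
F_p+pm_p=\lim\Lambda_\delta(p)\le F_0+p.\tag{5}
$$

Properties 1 and 2 follow from the definition of $\Lambda_\delta$. If $m=1$ infinitely often, then $F_p\ge F_0$, and (5) gives $(m_p,F_p)=(1,F_0)$.

Otherwise, apply Lemma 2 at the initial history of the chosen equilibrium, with the bounded number $k=pm/F$. For $Q(y)>0$, write $m_y=m\bar P(y)/Q(y)$. Then $F\omega(y)=Q(y)(\Lambda_\delta(p)-pm_y)$. The definition of $\Lambda_\delta$ gives $(\Lambda_\delta(p)-pm_y)^+D_y\le m_y^\epsilon$. Hence

$$
F\sum_y\omega(y)^+D_y\le m^\epsilon\sum_yQ(y)^{1-\epsilon}\bar P(y)^\epsilon\le m^\epsilon(1-2\epsilon\chi),
$$

where $\chi=1-\sum_a\sqrt{\phi^*(a)\,\phi(\bar\sigma)(a)}\ge0$. The last step uses $Q^{1-\epsilon}\bar P^\epsilon\le(1-2\epsilon)Q+2\epsilon\sqrt{Q\bar P}$, followed by the Cauchy–Schwarz inequality over messages.

Multiply the inequality of Lemma 2 by $F$, use $FD\ge m^\epsilon-(1-\delta)^2D$, and divide by $1-\delta$. This gives

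$$
m^\epsilon\Big(1+\frac{2\delta\chi}{\epsilon}\Big)-(1-\delta)D\le F\big(U_\delta-u(s^*,\beta)\big)-pm\,G(\bar\sigma,\beta).
$$

The right side is bounded, so $\chi\to0$. Any limit $(s,\beta)$ of $(\bar\sigma,\beta)$ therefore satisfies $\phi(s)=\phi^*$, $\beta\in BR(s)$ and $s\ge s^*/m_p$. It also satisfies

$$
1\le F_p\big(\bar v-u(s^*,\beta)\big)-pm_pG(s,\beta).
$$

By linearity, the same inequality holds for some $b\in\operatorname{supp}\beta$.

If $m_p>1$, then $F_p<F_0$ by (5), as property 3 requires. If $m_p=1$, then $s=s^*$ and $\ell(b)\le\bar v-V$. So $F_p\ge F_0$, and equality holds by (5). ∎

### A.2 Proof of Lemma 4

At belief 0, use two phases. In the high phase, play follows the rule and response that attain $\bar v$. An audited departure from the rule starts the low phase.

In the low phase, the short-run player uses a response $\underline\beta$ that attains $\underline v$, and the long-run player uses a strategy to which $\underline\beta$ is a best response. An audit showing $(\theta,a)$ restores the high phase with probability

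$$
\frac{\max_{a'}u(\theta,a',\underline\beta)-u(\theta,a,\underline\beta)}{\kappa(\bar v-\underline v)}\le1 .
$$

Since $\delta\kappa\tau=\kappa(1-\delta)$, she is indifferent among all actions in the low phase, and its value is $\underline v$. In the high phase, a departure gains at most $(1-\delta)R$ and loses $\kappa(1-\delta)(\bar v-\underline v)$.

In the pooling equilibrium, both types follow $a^*$ and short-run players use a best response that yields $V$. An audited violation starts the low phase. This deters violations because $\kappa(V-\underline v)\ge R$. ∎

### A.3 Proof of Lemma 5

Let $w(m)=\bar v-1/g(m)$ and $J=\{m:w(m)\le V\}$. The set $J$ is closed and excludes 1.

For each $m\in J$ we construct a one-period *scheme*. It consists of a leak, a strategy for the rational type, a short-run best response, and a promised continuation payoff for each outcome. We require that:

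- the rational type's strategy is optimal given the promises, and yields at most $w(m)$;
- promises after exposure lie in $[\underline v,\bar v]$;
- the promise after any other outcome $y$ lies in $[\min\{w(m_y),V\},V]$, where $m_y=1/\mu_y$.

Such schemes suffice. Apply Lemma 4 with every period audited. Deliver promises after exposure by a lottery between its two equilibria at belief 0. Deliver any other promise by a lottery between pooling and the scheme at $m_y$, using pooling alone if $m_y\notin J$. Promises are bounded, so the one-shot deviation principle shows that this defines a leak policy and an equilibrium.

In every scheme, an action outside $A^*$ exposes her and is followed by the promise $\underline v$. Since $\min\{\inf w,V\}>\underline v$, such actions are unprofitable for $\delta$ near 1. In each case below, we make her indifferent among the actions in $A^*$.

Write $w=w(m)$, $D=\bar v-w$, $\mu=1/m$ and $e=-mw'(m)\ge0$. The inequality in (ii) is equivalent to

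$$
eG(s,b)/D<w-u(s^*,b).\tag{6}
$$

When (ii) holds, mix into $s$ a little of the strategy supplied by Assumption 2, and then still less of the state-independent strategy $\phi^*$. This preserves (ii). So we may assume that $b$ is the unique best response to $s$, and that $s(a|\theta)>0$ for all $\theta$ and all $a\in A^*$.

*Case 1: (ii) holds and $e>0$.* The strategy $s^*$ maximizes $u(\cdot,b)$ among strategies with marginal $\phi^*$. By linear programming duality, there is $x:A^*\to\mathbb R$ with $\sum_a\phi^*(a)x(a)=0$ such that

$$
c(\theta,a)=\max_{a'\in A^*}\big[u(\theta,a',b)+x(a')\big]-u(\theta,a,b)-x(a)
$$

vanishes whenever $s^*(a|\theta)>0$. Let $C(a)=\sum_\theta\rho(\theta)s(a|\theta)c(\theta,a)$. Then $\sum_aC(a)=G$, where $G=G(s,b)$. Set

$$
w_a=w+\tau\big(w-u(s^*,b)+x(a)\big).
$$

After $(\theta,a)$, the leak exposes her with probability $\tau c(\theta,a)/(\bar v-w_a)$, and she is then promised $\bar v$. Otherwise it is silent, and she is promised $w_a$, which is below $V$ for small $\tau$. Against $b$, she is indifferent among the actions in $A^*$ in every state, and her expected payoff is $w$.

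It remains to choose her strategy so that beliefs match the promises. Let

$$
\bar\sigma(a|\theta)=s(a|\theta)+\tau\left[\frac{C(a)}D-\phi^*(a)\Big(\frac GD+\frac{x(a)}e\Big)\right].
$$

The bracket sums to zero over $a\in A^*$. For small $\tau$, we have $\bar\sigma\ge\mu s^*$ and $b\in BR(\bar\sigma)$. Let the rational type play $(\bar\sigma-\mu s^*)/(1-\mu)$, ignoring her coin. After action $a$ and silence, Bayes' rule gives

$$
\frac{m_y}m=1-\tau\Big(\frac GD+\frac{x(a)}e\Big)+O(\tau^2).
$$

Hence $w(m_y)=w+\tau\big(eG/D+x(a)\big)+O(\tau^2)$. By (6), this is below $w_a$ for small $\tau$.

*Case 2: (ii) holds and $e=0$.* Fix $\kappa$ with $R/\kappa<\min\{\inf w-\underline v,\ \bar v-V\}$. The rational type plays $(s-\mu s^*)/(1-\mu)$, ignoring her coin, and the short-run player chooses $b$. Each violation is exposed with probability $\kappa\tau$, by a message reporting $\theta$ and $a^*(\theta,\xi)$. Otherwise the leak is silent.

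Silence is followed by the promise $w^+=w+\tau(w-u(s^*,b))$. Exposure is followed by

$$
w^++\big[u(\theta,a^*(\theta,\xi),b)-u(\theta,a,b)\big]/\kappa .
$$

For small $\tau$, we have $w^+<V$, and the promises after exposure lie in $[\underline v,\bar v]$. She is indifferent, with payoff $w$. After silence, $m_y\ge m(1-\kappa\tau)$, so $w(m_y)\le w+\kappa\tau e+O(\tau^2)$. This is below $w^+$ for small $\tau$ whenever $\kappa e<w-u(s^*,b)$, which holds at $m$ and nearby.

*Case 3: (i) holds.* The rational type draws her action from $\phi^*$, independently of $(\theta,\xi)$, and the short-run player best responds. Averaging over types, the probability of a violation conditional on action $a$ is $\alpha_a=(1-\mu)(1-\phi^*(a))>0$.

Choose $0<\zeta<\min_a\alpha_a$ so small that $m_\pm=m(1\pm\zeta)$ satisfy $m_->1$ and $g(m_+)+g(m_-)<2g(m)$. Let $W_\pm=\min\{w(m_\pm),V\}$, so that $W_+<W_-$. For $v\in(V,\bar v)$, put

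$$
D_\pm=v-W_\pm,\qquad \lambda_\pm=\frac{D_\mp}{D_++D_-}.
$$

If she complies with $a^*$, the leak sends message $\pm$ with probability $\lambda_\pm$. If she commits a violation with action $a$, it sends $\pm$ with probability $\lambda_\pm(1\pm\zeta/\alpha_a)$. With the remaining probability $(\lambda_--\lambda_+)\zeta/\alpha_a>0$, it exposes her and reports $\theta$ and $a^*(\theta,\xi)$. By Bayes' rule, message $\pm$ leads to $m_y=m_\pm$. Promise $W_\pm$ after it.

We have $\lambda_+D_+=\lambda_-D_-$. So if exposure carried the promise $v$, compliance and violation would have the same expected continuation payoff, namely

$$
v-\frac2{1/D_++1/D_-}.\tag{7}
$$

Adjust each promise after exposure by $O(\tau)$ to offset the difference in stage payoffs. She is then indifferent, and these promises stay in $[\underline v,\bar v]$.

At $v=\bar v$ we have $1/D_\pm\le g(m_\pm)$, so (7) is strictly below $w(m)$. Fix $v$ close enough to $\bar v$ to preserve this inequality. Her payoff is then below $w(m)$ for $\delta$ near 1.

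*Uniformity.* Each construction works, with a common threshold for $\delta$, on a neighborhood of the given point in $J$. Case 2 works with a common threshold for all sufficiently large $m\in J$, because $w$ is eventually constant. The rest of $J$ is compact, so one threshold serves for all of $J$. ∎

### A.4 Proof of Proposition 2

As in Corollary 1, $q\in(0,1)$. The definition of $w^\circ$ gives

$$
\frac{(F_0-F^\circ)G}{1-q}\le\ell F^\circ-1,
$$

with equality if $w^\circ>\underline v$. Hence $\Phi$ is convex and nonincreasing. At every $m\ge1/q$ with $\Phi(m)>\underline F$, it is differentiable and satisfies

$$
-m\Phi'(m)G=\ell\Phi(m)-1.\tag{8}
$$

Consider any ladder. By (3), its confounds are harmful, so each can be replaced by the dominant one. In particular $m_i\ge1/q$ for $i\ge1$.

Suppose $i$ is the first index with $F_i<\Phi(m_i)$. Then (8) holds at $m_i$. By convexity, the segment entering point $i$ has absolute slope greater than $-\Phi'(m_i)$. The left side of (4) therefore exceeds $\ell\Phi(m_i)-1>\ell F_i-1$, a contradiction. So every vertex lies on or above $\Phi$. By convexity and monotonicity, the whole profile does too.

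Conversely, fix $r\in(0,1)$. Sample the function $r\Phi+(1-r)F_0$ at $1$ and at $1/q$. If $1/\mu>1/q$, continue along a fine grid until reaching $1/\mu$ or the first point at which $\Phi=\underline F$. Rescaling lowers absolute slopes and raises heights, so (4) holds strictly when the grid is fine enough. The resulting profiles converge to $\Phi$ at $1/\mu$ as $r\to1$. ∎

### A.5 Proof of Theorem 3

*Frequent audits.* Let $\gamma(s)$ be the joint distribution of $(\theta,a)$ under $s$. Audits are independent of play, so

$$
\mathrm{KL}(Q\|\bar P)\ge\tfrac12\pi_\delta\|\gamma(\bar\sigma)-\gamma(s^*)\|^2 .
$$

By the compactness principle, $u(s^*,\beta)\ge V-\eta-K\|\gamma(\bar\sigma)-\gamma(s^*)\|^2$. By (1), imitation yields at least $V-\eta+2K(1-\delta)(\log\mu_0)/\pi_\delta$. This tends to $V-\eta$.

*Rare audits.* Define the continuous function

$$
\mathrm{reg}(\sigma,\beta)=\max_{s:\,\phi(s)=\phi(\sigma)}u(s,\beta)-u(\sigma,\beta).
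$$

A deviation that preserves the marginal affects continuation play only through audits. So $\mathrm{reg}(\sigma,\beta)\le R\pi_\delta/\tau$ at every history with positive $\mathbb P$-probability.

If $\phi(\bar\sigma)=\phi^*$ and $(1-\mu)\,\mathrm{reg}(\sigma,\beta)=0$, Assumption 1 implies $\bar\sigma=s^*$. By the compactness principle,

$$
u(s^*,\beta)\ge V-\eta-K\big[\|\phi(\bar\sigma)-\phi^*\|^2+(1-\mu)\,\mathrm{reg}(\sigma,\beta)\big].
$$

By (2), imitation yields at least $V-\eta+2K(1-\delta)\log\mu_0-KR\pi_\delta/\tau$. This also tends to $V-\eta$. Since $\eta$ is arbitrary, part 1 follows.

*Intermediate audits.* As in Corollary 1, take a confound with $u(s^*,b)=V_0$ and $q=q(s)\in(0,1)$. Write $s=qs^*+(1-q)\hat s$. Let

$$
W_j=V_0+\Big(\frac\kappa{1+\kappa}\Big)^j(V-V_0).
$$

Let $n$ be the first index with $W_n\le w$, and set $\bar\mu=q^n$. Play starts in phase $n$. Phase 0 is the pooling equilibrium of Lemma 4.

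In phase $j\ge1$, the short-run player chooses $b$. The rational type follows $a^*$ with probability $(q-\mu)/(1-\mu)$ and otherwise plays $\hat s$, so that $\bar\sigma=s$. Without an audit, the phase is unchanged, and on path so is the belief. An audit that finds compliance starts phase $j-1$ and multiplies the belief by at most $1/q$. Hence $\mu\le q^j$ in phase $j$, and the strategy is well defined.

An audit that finds a violation is followed by the promise

$$
W_{j-1}+\big[u(\theta,a^*(\theta,\xi),b)-u(\theta,a,b)\big]/\kappa .
$$

Since $w<W_{j-1}\le V$, this lies in $[\underline v,\bar v]$, and Lemma 4 delivers it. The rational type is indifferent among all actions. Her value in phase $j$ is $(V_0+\kappa W_{j-1})/(1+\kappa)=W_j$. ∎

### A.6 Proof of Proposition 3

For $\delta$ near 1, pooling yields $3/2$ at every belief without using coins. It suffices to reveal the state and punish violations with the static equilibrium.

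*Step 1: High Equilibria.* Let $\bar w(\mu)=\log_23+\tau\log_2\mu$. We claim that, for $\delta$ near 1, the number $W=\bar w(\mu)$ is an equilibrium payoff at belief $\mu\in(0,1)$ whenever $W\ge3/2$.

In the first period nothing leaks, the customer trusts, and the rational seller plays $L$ in the bad state. Define

$$
W_H=W+\tau(W-1),\qquad W_L=W+\tau(W-2).
$$

These promises give her the payoff $W$. They make her indifferent in the good state, and make $L$ optimal in the bad state. Since $W\le\log_23$, we have $W_H\le\bar w(3\mu/2)$ and $W_L\le\bar w(3\mu/4)$.

If $\mu<2/3$, she mixes so that the customer expects $H$ with probability $2/3$ in the good state. The posteriors are $3\mu/2$ after $H$ and $3\mu/4$ after $L$. If $\mu\ge2/3$, she plays $L$, and $H$ is followed by pooling, which pays at most $W_H$. The posterior after $L$ is then $\mu/(2-\mu)\ge3\mu/4$. In both cases trust is optimal.

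A promise of at least $3/2$ is delivered by a lottery between pooling and a restart at the new belief. A promise below $3/2$ is at least $3/2-\tau/2$. For $\delta$ near 1, it arises only at beliefs below $2/3$. At such beliefs there is an equilibrium with payoff $3\delta/2\le3/2-\tau/2$: the rational seller plays $L$ and the customer plays $N$ for one period, and pooling follows regardless of the outcome. A lottery between this equilibrium and pooling delivers the promise. This proves the claim.

*Step 2: The Low Equilibrium.* Let $W_j=\frac32(24/25)^j$. Play starts in phase $n$, and phase 0 is pooling.

In phase $j\ge1$, customers play $N$. They expect $H$ with probability $2/3$ in the good state and $1/3$ in the bad state, which is feasible at beliefs up to $2/3$. With probability $24\tau$, an inspection is announced. If the action was $H$, the inspection raises a flag with probability $1/2$ in the good state and with probability 1 in the bad state. It reveals nothing else.

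Each inspection starts phase $j-1$, except that after a flag a lottery may instead start the high equilibrium. Beliefs move only at inspections, by a factor of $3/4$ after a flag and by a factor of $1$ or $3/2$ otherwise. So $\mu\le(2/3)^j$ in phase $j$. After a flag, the belief lies in $[(3/4)^n\mu_0,1)$.

Choose the lottery so that a flag is worth $W_{j-1}+1/12$. This is possible for $\delta$ near 1 by Step 1, because $W_{j-1}+1/12\le19/12<\log_23$. The last inequality is $2^{19}<3^{12}$.

The expected bonus from $H$ is then $1-\delta$ in the good state and $2(1-\delta)$ in the bad state, which exactly refunds its cost. The seller is indifferent, and her value in phase $j$ is $\frac{24}{25}W_{j-1}=W_j$. ∎
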